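\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defn}{Definition}[section]
\newtheorem{thm}[defn]{Theorem}
\newtheorem{lemma}[defn]{Lemma}
\newtheorem{oss}[defn]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sel}{\mathrm{Select}}
\newcommand{\Sh}{\mathrm{Shift}}

\begin{document}

\title{\bf A tracking restart procedure for combinatorial optimization and its overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Restarting a meta-heuristic algorithm without knowing its failure probability costs a logarithmic factor more than the optimal periodic restart. For a single target value this factor is unavoidable. An optimization algorithm, however, has many targets, and the easier ones can be used to tune the restart for the harder ones. We determine how much can be gained in this way. We group the targets into dyadic levels of difficulty, and denote by $V$ the total variation, along the levels, of the logarithm of the optimal restart time. For every sufficiently large $R$, we give a procedure that reaches each target within $R$ times the expected time of the restart tuned for that target, except at $O(V/R)$ levels. The procedure only compares \emph{best so far} values, nothing is assumed about the algorithm, and no procedure can improve the order $V/R$. In particular, when harder targets call for longer executions, the logarithmic factor becomes a constant at all but an arbitrarily small fraction of the levels. This is impossible for procedures that ignore the fitness values. If the nearly optimal restart times are localized and move at bounded speed, the factor is constant for the global optimum as well.
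\end{abstract}

\section{Introduction}

A meta-heuristic algorithm (MHA) for a combinatorial optimization problem may spend a very long time near a suboptimal configuration. The usual remedy is the \emph{restart}: one executes independent replications of length $T$ and keeps the best result. The difficulty is the choice of the restart time $T$.

Let $Y(t)$ be the best fitness value found by a replication in its first $t\ge1$ steps. For us, an MHA is any non-increasing random process $Y$ with values in a finite set. For a \emph{target} $y$ in this set, we write
$$
F(t,y)=\PP(Y(t)\le y),\qquad \ell(y)=\min_{T\ge 1}\frac{T}{F(T,y)}\, .
$$
We call $\ell(y)$ the \emph{difficulty} of $y$, and a minimizer an optimal restart time for $y$. With such a restart time, $y$ is reached in expected time at most $\ell(y)$, and no sequence of restart times does better by more than a factor $4$ \cite{LSZ}. A \emph{procedure} is a rule that advances, at each step, a new or an existing replication. It may use the values seen so far and its own randomness, but it does not know $F$. We denote by $\tau(y)$ the total number of steps it makes until a value at most $y$ appears.

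Luby, Sinclair and Zuckerman \cite{LSZ} found a universal sequence of restart times with $\EE[\tau(y)]=O(\ell(y)\log\ell(y))$, and proved that the logarithm is necessary. Other schedules with this guarantee are given in \cite{AHP}. Scaman \cite{Scaman} reduced the logarithm when either $T$ or $1/F(T,y)$ is small, but not when both are powers of $\ell(y)$. None of these schedules looks at the fitness values. Restart rules that observe the executions are studied in \cite{Kautz}, \cite{Streeter} when a probabilistic model is available, and in \cite{GK} in terms of the convergence rate of the local search. In \cite{GS}, the restart time is learned over a sequence of instances.

Palmigiani and Sebastiani \cite{PS} proposed to learn the restart time on the instance being solved, using the best so far value as a surrogate for the unknown optimum. A related heuristic is tested in \cite{Streeter}. It is proved in \cite{PS} that the estimated restart time converges. The proof, however, relies on the surrogate being eventually equal to the optimum, so it gives no bound on the time needed to get there. Whether tuning on easier targets can beat the universal sequence was therefore left open. The literature on extreme bandits shows what is at stake. Learning is possible when one option is the best for all sufficiently hard targets and the tails are regular \cite{CV}. It fails in general, because the best option may change with the target \cite{NLB}. For the restart, such a change is to be expected, since better values often need longer executions.

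Here we show that the cost of learning is governed by how far the optimal restart time travels. Logarithms denoted by $\log$ are in base $2$, and $C,C_0,C_1,C_2$ are absolute constants, of which $C$ may change from line to line. For each \emph{level} $m=0,1,2,\dots$, we set
$$
y_m=\min\{y:\ \ell(y)\le 2^m\},\qquad R_m=\frac{\EE[\tau(y_m)]}{2^m}\, .
$$
The target $y_m$ exists, since the largest value has difficulty $1$. We call $R_m$ the \emph{overhead} of the procedure at level $m$. Every target with $2^{m-1}<\ell(y)\le2^m$ satisfies $\EE[\tau(y)]\le 2R_m\,\ell(y)$. The universal sequence gives $R_m=O(m+1)$. We say that $T$ is \emph{adequate} at level $m$ if $T/F(T,y_m)\le 2^{m+1}$. Every optimal restart time for $y_m$ is adequate. We define
\begin{equation}\label{eqV}
V(m_0,M)=\min\ \sum_{m=m_0}^{M-1}\left|\log T_{m+1}-\log T_m\right| ,
\end{equation}
where the minimum is over all sequences such that $T_m$ is adequate at level $m$.

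For every sufficiently large $R$, we construct a procedure such that, for every MHA and every $M$,
\begin{equation}\label{eqmain}
\#\{m\le M:\ R_m>R\}\ \le\ C\,\frac{V(0,M)}{R}\, .
\end{equation}
We also prove that no procedure satisfies a bound of smaller order. If the optimal restart time increases with the difficulty, in however irregular a way, then $V(0,M)\le M$. In this case the overhead exceeds $R$ only at a fraction $O(1/R)$ of the levels, whereas a procedure that ignores the fitness values can be forced to have overhead of order $M$ at a quarter of them. Finally, we give a condition under which the level of the global optimum is not exceptional, and a version of the procedure without parameters.

At level $m$ there are about $m$ candidate restart times, and evaluating all of them costs exactly the factor that we want to save. Nor is it safe to follow only the current leader, since a restart time can be excellent for many levels and then become useless. We use instead a probability distribution on the candidates, which evolves with the level. The procedure never computes this distribution. It draws one sample from it by a random tournament, whose size grows towards the lower levels more slowly than the cost of a match decreases. The whole tournament then costs only a constant times one match at the top level.

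Several ingredients are borrowed. Selecting candidates on small budgets is the principle of successive halving and Hyperband \cite{Li}. Our potential argument is in the tradition of the mistake bounds for tracking a changing expert \cite{LW}, \cite{HW}, where the outcomes of all the experts are observed for free. Elimination rounds with growing sample sizes come from \cite{FRPU}, \cite{EMM}, and the representation of a quadratic evolution by random trees goes back to \cite{Wild}. Our lower bounds combine the counting argument of \cite{LSZ} with the random placement of rare values used in \cite{NLB}.

\section{The procedure}

\noindent The tracking restart procedure, TRP$(B)$, has one parameter $B\ge2$, which is a power of two. All the replications and random choices below are fresh and independent.

For integers $0\le x\le n$, a \emph{batch} $(x,n)$ consists of $2^{n-x}$ replications of length $2^x$. It costs $2^n$ steps, and its result is the best value found. For any other integer $x$, the batch costs nothing and its result is $+\infty$. We denote by $H_{x,n}$ the distribution function of the result. For $0\le x\le n$ and any target $y$, we have
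\begin{equation}\label{eqH}
1-\exp\left(-2^{n-x}F(2^x,y)\right)\ \le\ H_{x,n}(y)\ \le\ 2^{n-x}F(2^x,y)\ \le\ \frac{2^n}{\ell(y)}\, .
\end{equation}
The exponents $x$ are grouped into overlapping \emph{blocks} of size $4B$. For $a=0,1,2,\dots$, we set
$$
I_a=\{x\in\mathbb{Z}:\ (a-2)B<x\le(a+2)B\},\qquad G_{a,n}(y)=\max_{x\in I_a}H_{x,n}(y).
$$
The quantile $G_{a,n}^{-1}(u)=\min\{y\le+\infty: G_{a,n}(y)\ge u\}$ is the best target that some restart time of block $a$ reaches in $2^n$ steps with failure probability at most $1-u$. It will serve as our surrogate for the optimum.

Given $u\in[1/4,1/2]$ and an accuracy $\varepsilon\in(0,1/8)$, we estimate this quantile by a knock-out among the elements of $I_a$. Let
$$
L=\log(4B),\qquad \delta_l=\frac{\varepsilon}{2l(l+1)},\qquad u_0=u,\qquad u_l=u_{l-1}-2\delta_l .
$$
In round $l=1,\dots,L+1$, we execute $\lceil\delta_l^{-3}\rceil$ batches $(x,n)$ for each surviving $x$. The score of $x$ is the empirical quantile of order $u_{l-1}-\delta_l$ of their results. In each of the first $L$ rounds, the survivors are paired in advance, and from each pair one with the smaller score is kept. The estimate $\hat Z_{a,n}(u)$ is the score of the only survivor in round $L+1$.

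A \emph{duel} of level $m$ between a challenger $a$ and a defender $b$ starts by drawing $U$ and $U'$ independently and uniformly in $[1/4,1/2]$. We say that $a$ \emph{defeats} $b$ if
\begin{equation}\label{eqduel}
\hat Z_{a,m+2}(U)<\hat Z_{b,m+6}(U').
\end{equation}
Thus the challenger must do strictly better with batches sixteen times smaller.

For a block $a$, the random block $\Sh_m(a)$ is the point of $\{0,\dots,\lceil (m+1)/B\rceil\}$ nearest to $a+\Delta$, where $\Delta$ has the distribution
$$
Q(0)=\frac12,\qquad Q(d)=\frac1{4|d|(|d|+1)}\quad(d\in\mathbb{Z},\ d\neq0).
$$

We set $\varepsilon_s=2^{-50}(5/6)^s$, and we will fix the constant $C_1$ in Lemma \ref{lemtime}. The pseudo code of TRP$(B)$ is the following.

\medskip\noindent
\textbf{function} $\Sel(i,m)$\\
\hspace*{1em}\textbf{if} $i=0$ \textbf{then return} $0$;\\
\hspace*{1em}$b=\Sel(i-1,m)$;\\
\hspace*{1em}with probability $9/10$, \textbf{return} $b$;\\
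\hspace*{1em}$a=\Sh_{i-1}(\Sel(i-1,m))$, using a new independent call;\\
\hspace*{1em}hold a duel of level $i-1$ and accuracy $\varepsilon_{m-i+1}$, with challenger $a$ and defender $b$;\\
\hspace*{1em}\textbf{if} $a$ does not defeat $b$ \textbf{then return} $b$;\\
\hspace*{1em}\textbf{return} $a$ or $\Sh_{i-1}(b)$, each with probability $1/2$;\\
\textbf{end function}

\medskip\noindent
\textbf{function} $\mathrm{Trial}(m)$\\
\hspace*{1em}$a=\Sh_m(\Sel(m,m))$;\\
\hspace*{1em}execute one batch $(x,m+6)$ for each $x\in I_a$;\\
\textbf{end function}

\medskip\noindent
\textbf{for} iteration $k=0,1,2,\dots$ \textbf{do}\\
\hspace*{1em}\textbf{for} level $m=0,\dots,k$ \textbf{do}\\
\hspace*{2em}call $\mathrm{Trial}(m)$ independently $\lceil 2^{k-m}/(k-m+1)^2\rceil$ times,\\
\hspace*{2em}interrupting each call after $C_1B2^m$ steps of the MHA;\\
\hspace*{1em}\textbf{end for}\\
\textbf{end for}

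\medskip
At any time, the output is the best solution seen in any replication. The procedure executes one replication at a time and never resumes an old one. It uses the fitness values only through comparisons, and it does not need to recognize the optimum.

\section{TRP overhead}

\noindent We call a duel \emph{exact} if the two estimates in (\ref{eqduel}) are replaced by $G_{a,m+2}^{-1}(U)$ and $G_{b,m+6}^{-1}(U')$. When all the duels are exact, the distribution of $\Sel(i,m)$ does not depend on $m$, and we denote it by $w_i$. A block $b$ is \emph{good} at level $m$ if $G_{b,m+6}(y_m)\ge1/4$, and \emph{bad} otherwise. We denote by $\Gamma_m$ the probability that $\Sh_m(b)$ is good at level $m$, when $b$ has distribution $w_m$. The first two lemmas reduce the study of the procedure to that of the deterministic sequence $(w_m)$.

\begin{lemma}\label{lemduel}
For an accuracy $\varepsilon\in(0,1/8)$, the following statements hold.
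\begin{enumerate}
\item The computation of $\hat Z_{a,n}(u)$ costs at most $CB\varepsilon^{-3}2^n$ steps. With probability at least $1-\varepsilon$,
$$G_{a,n}^{-1}(u-\varepsilon)\le\hat Z_{a,n}(u)\le G_{a,n}^{-1}(u).$$
\item For any two blocks, the duel and the exact duel with the same $U,U'$ have different outcomes with probability at most $22\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
$\mathbf{1.}$ The number of batches is $\sum_{l=1}^{L+1} 4B\,2^{1-l}\lceil\delta_l^{-3}\rceil\le CB\varepsilon^{-3}$. Since $\sum_l\delta_l\le\varepsilon/2$, we have $u_l\ge u-\varepsilon$ for all $l$. By Chebyshev's inequality, an empirical distribution function of round $l$, evaluated at a fixed point, has an error larger than $\delta_l$ with probability at most $\delta_l/4$.

Let $y^*=G_{a,n}^{-1}(u)$. Suppose that, before round $l\le L$, some survivor $x$ has $H_{x,n}(y^*)\ge u_{l-1}$. This is true for $l=1$. Except with conditional probability $\delta_l/2$, the errors at $y^*$ of $x$ and of its opponent are at most $\delta_l$. Then the score of $x$ is at most $y^*$, and so is the score of the winner $x'$ of this pair. Hence $H_{x',n}(y^*)\ge u_{l-1}-2\delta_l=u_l$, and the induction continues.

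In round $L+1$, the same argument gives $\hat Z_{a,n}(u)\le y^*$. Let $y'$ be the largest value below $G_{a,n}^{-1}(u-\varepsilon)$, if there is one. The last survivor $x$ has $H_{x,n}(y')<u-\varepsilon\le u_{L+1}$. If its error at $y'$ is at most $\delta_{L+1}$, its empirical distribution function at $y'$ is smaller than $u_L-\delta_{L+1}$, and so $\hat Z_{a,n}(u)>y'$. The excluded events have total probability at most $\sum_l\delta_l/2\le\varepsilon$.

$\mathbf{2.}$ Let $m$ be the level of the duel, and write $G_a=G_{a,m+2}$ and $G_b=G_{b,m+6}$. Define
$$h(u')=\max\{G_a(y):\ y<G_b^{-1}(u')\},$$
the maximum of the empty set being $0$. The function $h$ is non-decreasing and takes values in $[0,1]$. For $u>0$, we have $G_a^{-1}(u)<G_b^{-1}(u')$ if and only if $u\le h(u')$.

Assume that both estimates satisfy point $1$. If $U\le h(U'-\varepsilon)$, then $a$ defeats $b$ in both duels. If $U>h(U')+\varepsilon$, it does so in neither. As $U$ and $U'$ have density $4$, the remaining case has probability at most
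$$
4\left(\varepsilon+\EE\left[h(U')-h(U'-\varepsilon)\right]\right)\le4(\varepsilon+4\varepsilon)=20\varepsilon .
$$
Adding $2\varepsilon$ for the two estimates completes the proof.
\end{proof}

\begin{lemma}\label{lemtime}
There are absolute constants $C_0,C_1$ with the following property. If $\Gamma_m\ge2^{-41}$, then the failure probability of TRP$(B)$ satisfies
\begin{equation}\label{eqtail}
\PP\left(\tau(y_m)>8C_1B\,2^{m+s}\right)\le\exp\left(-2^{-45}\frac{2^s}{(s+1)^2}\right),\qquad s=0,1,2,\dots
\end{equation}
Moreover, (\ref{eqtail}) implies $R_m\le C_0B$.
\end{lemma}

\begin{proof}
Consider $\mathrm{Trial}(m)$ without interruption. A call $\Sel(i,m)$ with $i\ge1$ generates one recursive call with probability $9/10$, and two calls and a duel otherwise. The expected number of duels of level $m-s$ is therefore $\frac1{10}(\frac{11}{10})^{s-1}$, for $1\le s\le m$, and their accuracy is $\varepsilon_s$. Since $\frac{11}{10}(\frac65)^3<2$, Lemma \ref{lemduel} bounds the expected cost of the trial by
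$$
4B\,2^{m+6}+CB\sum_{s\ge1}\left(\frac{11}{10}\right)^{s}\left(\frac65\right)^{3s}2^{m-s}\le CB2^m .
$$
By Markov's inequality, we can fix $C_1$ so that a trial is interrupted with probability at most $2^{-45}$.

We now couple $\Sel(m,m)$ with its exact version, using the same coins, the same displacements $\Delta$ and the same variables $U,U'$. The two versions have the same tree of calls. Until a duel has different outcomes in the two versions, all the duels involve the same blocks in both. By Lemma \ref{lemduel}, the outputs differ with probability at most
$$
\sum_{s\ge1}\frac1{10}\left(\frac{11}{10}\right)^{s-1}22\,\varepsilon_s=22\cdot2^{-50}.
$$
Hence the block used by the trial is good with probability at least $2^{-42}$. In that case, one of its batches reaches $y_m$ with probability at least $1/4$. Allowing for the interruption, each trial reaches $y_m$ with probability at least $2^{-44}-2^{-45}=2^{-45}$.

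Iteration $k$ costs at most $C_1B\sum_{j=0}^k\left(2^k/(k-j+1)^2+2^j\right)\le4C_1B2^k$ steps. Therefore iteration $m+s$ is complete by time $8C_1B2^{m+s}$. It contains at least $2^s/(s+1)^2$ independent trials of level $m$, which proves (\ref{eqtail}). Finally, (\ref{eqtail}) gives
$$
\EE[\tau(y_m)]\le 8C_1B2^m\Big(1+\sum_{s\ge0}2^s\exp\big(-2^{s-45}/(s+1)^2\big)\Big)=:C_0B2^m .
$$
\end{proof}

We say that level $m$ is \emph{lost} if $w_m$ gives mass larger than $1/2$ to the bad blocks. The support of $w_m$ lies in the range of $\Sh_m$, and $Q(0)=1/2$. Hence a level that is not lost has $\Gamma_m\ge1/4$ and satisfies (\ref{eqtail}). It remains to count the lost levels.

Fix $0\le m_0\le M$, write $V=V(m_0,M)$, and take a sequence $(T_m)$ attaining the minimum in (\ref{eqV}). Let $z_m=\log T_m\in[0,m+1]$ and $x_m=\lceil z_m\rceil$. Since $F(2^{x_m},y_m)\ge T_m2^{-m-1}\ge2^{x_m-m-2}$, from (\ref{eqH}) we get
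\begin{equation}\label{eqadeq}
H_{x_m,n}(y_m)\ge1-e^{-1}>\tfrac12\qquad\text{for all } n\ge m+2 .
\end{equation}

We follow the sequence $(z_m)$ by a sequence of blocks $(a_m)$ that changes rarely. Let $a_{m_0}$ be the integer nearest to $z_{m_0}/B$, with ties resolved downwards. For $m>m_0$, let $a_m=a_{m-1}$ if $|z_m-a_{m-1}B|\le B$, and let $a_m$ be the integer nearest to $z_m/B$ otherwise. Then $|z_m-a_mB|\le B$, so that $x_m\in I_{a_m}$, and $a_m$ lies in the range of $\Sh_m$. When the block changes, $z$ has moved by some $d>B/2$ since the previous change, or since $m_0$, and the block moves by at most $(d+B)/B\le3d/B$. Therefore
\begin{equation}\label{eqmoves}
\sum_{m=m_0}^{M-1}|a_{m+1}-a_m|\le\frac{3V}{B}\, .
\end{equation}
A level $m\in[m_0,M]$ is \emph{regular} if $m\le M-4$ and $|z_{m+4}-z_m|<B$. In that case we also have $x_{m+4}\in I_{a_m}$. Since $\sum_m|z_{m+4}-z_m|\le4V$, at most $4V/B+4$ levels are not regular. We measure the mass of $w_m$ near $a_m$ by
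$$
\Phi_m=\sum_b w_m(b)\,\theta^{|b-a_m|}\le1,\qquad\theta=\frac1{16}\, .
$$

\begin{lemma}\label{lempot}
Let $m_0\le m<M$ and $\rho_m=\theta^{|a_{m+1}-a_m|}$.
\begin{enumerate}
\item In all cases, $\Phi_{m+1}\ge\frac9{10}\rho_m\Phi_m$.
\item If $m$ is regular, then $\Phi_{m+1}\ge\rho_m\Phi_m$.
\item If $m$ is regular and lost, then $\displaystyle\Phi_{m+1}\ge\rho_m\max\left\{\frac{81}{80}\Phi_m,\ \frac1{160(m+2)^2}\right\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi(b)=\theta^{|b-a_m|}$ and $\Psi=\sum_bw_{m+1}(b)\varphi(b)$. By the triangle inequality, $\Phi_{m+1}\ge\rho_m\Psi$.

$\mathbf{1.}$ This follows from $w_{m+1}\ge\frac9{10}w_m$.

$\mathbf{2.}$ We first show that no block defeats $a_m$ in an exact duel of level $m$. Since $x_{m+4}\in I_{a_m}$, inequality (\ref{eqadeq}) gives $G_{a_m,m+6}^{-1}(U')\le y_{m+4}$. On the other hand, every $y<y_{m+4}$ has $\ell(y)>2^{m+4}$. By (\ref{eqH}), $G_{a,m+2}(y)<1/4$ for every block $a$, and so $G_{a,m+2}^{-1}(U)\ge y_{m+4}$.

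Let $b$ have distribution $w_m$, let $A$ be obtained by applying $\Sh_m$ to an independent copy of $b$, and let $E$ be the event that $A$ defeats $b$ in the exact duel. By the definition of $\Sel$,
$$
\Psi-\Phi_m=\frac1{10}\,\EE\left[1_E\left(\frac{\varphi(A)}2+\frac{\varphi(\Sh_m(b))}2-\varphi(b)\right)\right].
$$
On $E$ we have $d:=|b-a_m|\ge1$. The new shift of $b$ is drawn after the duel, and it equals $a_m$ with probability at least $Q(d)$. Hence the conditional expectation of $\varphi(\Sh_m(b))/2$ is at least
$$\frac{1}{8d(d+1)}\ge16^{-d}=\varphi(b).$$
It follows that
\begin{equation}\label{eqgain}
\Psi-\Phi_m\ge\frac1{20}\,\EE\left[1_E\,\varphi(A)\right]\ge0 .
\end{equation}

$\mathbf{3.}$ The block $a_m$ defeats every bad block $b$, because (\ref{eqadeq}) and the definition of a bad block give
$$G_{a_m,m+2}^{-1}(U)\le y_m<G_{b,m+6}^{-1}(U').$$
As $A$ and $b$ are independent and $m$ is lost, (\ref{eqgain}) yields $\Psi\ge\Phi_m+\PP(A=a_m)/40$. Moreover,
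\begin{equation}\label{eqhit}
\PP(A=a_m)\ge\sum_bw_m(b)\,Q(a_m-b)\ge\max\left\{\frac{\Phi_m}2,\ \frac1{4(m+2)^2}\right\}.
\end{equation}
Here we used $Q(d)\ge\theta^{|d|}/2$, and $|a_m-b|\le m+1$ on the support of $w_m$. This proves the last point.
\end{proof}

\begin{thm}\label{thmmain}
For every MHA and every $M$, the procedure TRP$(B)$ satisfies (\ref{eqtail}), and hence $R_m\le C_0B$,
\begin{enumerate}
\item at all the levels $0\le m\le M$, with at most $C\,V(0,M)/B$ exceptions;
\item at all the levels of any interval $m_0\le m\le M$, with at most $C\left(V(m_0,M)/B+\log(M+2)\right)$ exceptions.
\end{enumerate}
\end{thm}

\begin{proof}
Let $n$ be the number of levels of the interval that are both regular and lost. The number of exceptions is at most $n+4V/B+4$.

$\mathbf{1.}$ Here $m_0=0$. Since $z_0\le1\le B/2$, we have $a_0=0$ and $\Phi_0=1$. By Lemma \ref{lempot} and (\ref{eqmoves}),
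$$
1\ge\Phi_M\ge\left(\frac{81}{80}\right)^{n}\left(\frac9{10}\right)^{4V/B+4}\theta^{3V/B}.
$$
Thus $n\le C(V/B+1)$, which is enough when $V>B/2$.

If $V\le B/2$, then $a_m=0$ for all $m\le M$, and block $0$ is good at all these levels by (\ref{eqadeq}). Every level $m\le M-4$ is regular, so block $0$ is not defeated there. Consequently $w_m(0)\ge(9/10)^3>1/2$ for all $m\le M$, and no level is lost.

$\mathbf{2.}$ Suppose that $n\ge1$. We use the second term of the maximum in Lemma \ref{lempot} at the first level that is regular and lost, and then proceed as before. This gives
$$
1\ge\frac1{160(M+2)^2}\left(\frac{81}{80}\right)^{n-1}\left(\frac9{10}\right)^{4V/B+4}\theta^{3V/B},
$$
and so $n\le C(V/B+\log(M+2))$.
\end{proof}

For $R\ge2C_0$, inequality (\ref{eqmain}) follows by taking for $B$ the largest power of two with $C_0B\le R$.

Theorem \ref{thmmain} does not say where the exceptions are. The next result concerns one given target, for instance the global optimum $y$. Its hypothesis involves only the levels whose budget $2^m$ is within a polylogarithmic factor of $\ell(y)$. We denote the set of nearly optimal restart times at level $m$ by
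$$S_m=\{T:\ T/F(T,y_m)\le2^{m+8}\}.$$

\begin{thm}\label{thmopt}
There is an absolute constant $C_2$ with the following property. Let $y$ be a target of finite difficulty, let $M=\lceil\log\ell(y)\rceil$, and let $m_0=\max\{0,M-\lceil C_2\log(M+2)\rceil\}$. Assume that, for some $D\ge1$,
$$
|\log T-\log T'|\le D\quad\text{whenever}\quad T\in S_m,\ T'\in S_{m'},\ m,m'\in[m_0,M],\ |m-m'|\le1 .
$$
If $B\ge1000D$, then TRP$(B)$ satisfies (\ref{eqtail}) at level $M$, and
$$\EE[\tau(y)]\le2C_0B\,\ell(y).$$
\end{thm}

\begin{proof}
Since $T_m\in S_m$, we have $|z_{m+1}-z_m|\le D$. Hence all the levels in $[m_0,M-4]$ are regular. Each change of $a_m$ has size at most $3/2+D/B$, and so it has size one. Two changes are more than $B/(2D)\ge500$ levels apart. Therefore, if the levels $i,\dots,i+l-1$ are regular and lost, Lemma \ref{lempot} gives
\begin{equation}\label{eqstretch}
\Phi_{i+l}\ge\left(\frac{81}{80}\right)^l\theta^{1+l/500}\,\Phi_i\ge\theta\, e^{l/200}\,\Phi_i .
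\end{equation}

We claim that some level in $[m_0,M]$ is not lost. If $m_0=0$, level $0$ is not lost, because block $0$ is good there. If $m_0>0$ and all the levels were lost, point $3$ of Lemma \ref{lempot} and (\ref{eqstretch}) would give
$$\Phi_{M-3}\ge\frac{\theta^2e^{(M-4-m_0)/200}}{160(M+2)^2}.$$
For $C_2$ large enough this exceeds $1$, which is impossible.

Let $i$ be the last level in $[m_0,M]$ that is not lost. By (\ref{eqH}), a block $b$ that is good at level $i$ contains some $x$ with $2^x\in S_i$. Then $|x-z_i|\le D$, and $|b-a_i|B\le2B+D+B\le4B$. Hence $\Phi_i\ge\theta^4/2$.

To pass from $\Phi_i$ to $\Phi_M$, we treat separately the steps that start from the levels $i,M-3,M-2,M-1$. Each of these loses at most a factor $\frac9{10}\theta$. The other steps form one stretch of regular lost levels, to which (\ref{eqstretch}) applies. Thus
$$
\Phi_M\ge\frac{\theta^4}2\left(\frac{9\theta}{10}\right)^4\theta\ge\theta^{10}=2^{-40}.
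$$
The block $a_M$ is good at level $M$, and (\ref{eqhit}) holds at every level of the interval. Therefore $\Gamma_M\ge\Phi_M/2\ge2^{-41}$. We conclude by Lemma \ref{lemtime}, since $y_M\le y$ and $2^M\le2\ell(y)$.
\end{proof}

We finally remove the parameter $B$. Let TRP$^*$ interleave independent executions of TRP$(2^i)$, $i\ge1$, as follows. The $j$-th step of TRP$(2^i)$ receives the label $i^2j$, and the steps are made in non-decreasing order of their labels.

\begin{thm}\label{thmfree}
Let $M\ge2$ and $v\ge1$, and suppose that $V(0,M)\le vM$. Over the levels $0,\dots,M$, the overheads of TRP$^*$ have the following properties.
\begin{enumerate}
\item For all $R\ge2$, the fraction of levels with $R_m>R$ is at most $Cv(\log R)^2/R$.
\item Their geometric mean is at most $Cv(\log 2v)^2$.
\item Their arithmetic mean is at most $Cv(\log M)^3$.
\end{enumerate}
Moreover, for any MHA and target satisfying the hypothesis of Theorem \ref{thmopt}, TRP$^*$ has $\EE[\tau(y)]\le CD(\log2D)^2\ell(y)$.
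\end{thm}

\begin{proof}
At most $\sum_{i\ge1}N/i^2\le2N$ steps have a label not exceeding $N$. Hence TRP$(2^i)$ is slowed down by a factor at most $2i^2$. This proves the last statement.

Let $i_m$ be the least $i\ge1$ such that TRP$(2^i)$ satisfies (\ref{eqtail}) at level $m$. Then $R_m\le2C_0i_m^22^{i_m}$. By Theorem \ref{thmmain}, the fraction of levels with $i_m\ge i$ is at most $Cv2^{-i}$, which gives point $1$. It also shows that the mean of $i_m$ is at most $\log v+C$, and point $2$ follows by the concavity of the logarithm.

If $B\ge M+1$, only blocks $0$ and $1$ occur up to level $M$. Both contain every $x_m$, so no level is lost. Hence $i_m\le\lceil\log(M+1)\rceil$. Summing $2C_0i^22^i\cdot Cv2^{-i}$ over these values of $i$ proves point $3$.
\end{proof}

\section{Examples and lower bounds}

\noindent Adequate restart times at level $m$ lie in $[1,2^{m+1}]$. Hence $V(0,M)\le M+1$ whenever they can be chosen non-decreasing. In this case TRP$^*$ has bounded overhead in geometric mean. We give two sufficient conditions. The first one says that, given that a replication has reached a target, its chance of having reached a harder one increases with its length. The second one holds, by the strong Markov property, when the fitness is a time-homogeneous Markov chain that has a fixed starting value and never skips a value on its way down. We write $\sigma(y)=\min\{t:Y(t)\le y\}\le\infty$.

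\begin{thm}\label{thmmono}
We have $V(0,M)\le M+1$ for all $M$ under either of the following conditions.
\begin{enumerate}
\item $F(t,y)F(t',y')\le F(t',y)F(t,y')$ for all $t<t'$ and $y<y'$.
\item For all $y<y'$, the time $\sigma(y)$ is distributed as the sum of $\sigma(y')$ and an independent delay with values in $[0,\infty]$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $T(y)$ be the largest optimal restart time for $y$. Consider two targets $y<y'$ of finite difficulty such that $T:=T(y)<T':=T(y')$. By the optimality of $T'$, we have $0<F(T,y')\le(T/T')F(T',y')$.

$\mathbf{1.}$ The hypothesis gives $F(T',y)\ge(T'/T)F(T,y)$. Then $T'$ is optimal for $y$ too, a contradiction. Therefore $T(y_m)$ is non-decreasing in $m$.

$\mathbf{2.}$ Let $q$ be the probability that the delay is at most $T'$. Then
$$
F(T,y)\le qF(T,y')\le\frac T{T'}\,qF(T',y')\le\frac T{T'}F(2T',y),
$$
so that $2T'/F(2T',y)\le2\ell(y)$. This last inequality is also true when $T'=T$. It follows that the non-decreasing sequence $T_m=2\max_{i\le m}T(y_i)$ is adequate.
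\end{proof}

As an example for Theorem \ref{thmopt}, let a replication pass through the values $0,-1,\dots,-r$ at unknown times $1=t_0<t_1<\dots<t_r$, unless it gets trapped on the way. Suppose that $2\le t_{j+1}/t_j\le2^d$, and that each passage succeeds with probability at least $2^{-d}$. Consecutive difficulties then have a ratio in $[2,4^d]$. Up to the level of the optimum, $y_m=-j$ implies $S_m\subseteq[t_j,2^{8+2d}t_j]$ and $y_{m+1}\ge-j-1$. Hence the hypothesis holds with $D=8+3d$, and the optimum is reached with an overhead that does not depend on $r$.

We now turn to lower bounds. They allow procedures that suspend and resume replications. We call a procedure \emph{oblivious} if its choices, possibly random, do not depend on the values observed.

\begin{thm}\label{thmlower}
Let $K\ge1$ be an integer.
\begin{enumerate}
\item Let $m_1<\dots<m_s$ be integers with $m_i\ge iK$. For every procedure, there is an MHA with $V(0,m_s)\le sK$ such that $R_{m_i}\ge K/32$ for at least $s/2$ indices $i$.
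\item Let $M=2K$. For every oblivious procedure, there is an MHA with $V(0,M)\le K$ such that $R_m\ge M/32$ for at least a quarter of the levels $0,\dots,M$.
\end{enumerate}
In both cases, the optimal restart times of the MHA can be chosen non-decreasing along the levels.
\end{thm}

\begin{proof}
Let $N_x$ be the number of replications that have made at least $2^x$ steps when the procedure has made $\lfloor b\rfloor$ steps in total. The powers of two not exceeding $t$ have sum at most $2t$, and so
\begin{equation}\label{eqcount}
\sum_{x\ge0}2^xN_x\le2b .
\end{equation}

$\mathbf{1.}$ Draw independently $X_l$, uniform on the integers in $((l-1)K,lK]$, for $l=1,\dots,s$. Given $X=(X_l)$, we define an MHA as follows. Each replication tosses $s$ independent coins, and coin $l$ succeeds with probability $2^{X_l-m_l}$. The value $-Y(t)$ is the largest $l$ such that coin $l$ succeeded and $2^{X_l}\le t$, or $0$ if there is none.

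We have $F(t,-i)=0$ for $t<2^{X_i}$. For larger $t$, let $l\ge i$ be the largest index with $2^{X_l}\le t$. Then
$$
\frac{F(t,-i)}t\le\sum_{j=i}^l2^{X_j-X_l-m_j}\le(l-i+1)\,2^{-(l-i)}\,2^{-m_i}\le2^{-m_i},
$$
with equality for $t=2^{X_i}$. Hence $\ell(-i)=2^{m_i}$, $y_{m_i}=-i$, and $2^{X_i}$ is an optimal restart time for $-i$. In particular, $V(0,m_s)\le X_s\le sK$.

Fix $i$ and let $b=K2^{m_i}/16$. Consider the modified execution of the procedure in which all the coins with $l\ge i$ are ignored, and let $N_x$ refer to it. This execution is independent of those coins and of $X_i,\dots,X_s$, and it agrees with the true one until $-i$ is reached. By a union bound and (\ref{eqcount}),
$$
\PP(\tau(-i)\le b)\le\sum_{l\ge i}2^{-m_l}\,\EE\left[2^{X_l}N_{X_l}\right]\le\sum_{l\ge i}2^{-m_l}\frac{2b}K\le\frac14 .
$$
Therefore, with probability at least $1/2$ over $X$, we have $\PP(\tau(-i)\le b\mid X)\le1/2$. For such $X$ it holds $\EE[\tau(-i)\mid X]\ge b/2$, that is, $R_{m_i}\ge K/32$. Summing over $i$, we find one value of $X$ for which this happens for at least $s/2$ indices.

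$\mathbf{2.}$ Draw $X$ uniformly in $\{1,\dots,K\}$. Let $Y(t)=0$ for $t<2^X$. From time $2^X$ on, let $Y(t)$ be equal to a random value in $\{0,-K,-K-1,\dots,-M\}$, which is at most $-m$ with probability $2^{X-m}$ for $K\le m\le M$. For these $m$, we have $\ell(-m)=2^m$, with optimal restart time $2^X$. Hence $V(0,M)\le K$.

For an oblivious procedure, the numbers $N_x$ are independent of $X$ and of the values. With $b=K2^m/8$, inequality (\ref{eqcount}) gives $\PP(\tau(-m)\le b)\le2^{-m}\cdot2b/K=1/4$. As in point $1$, for some value of $X$ we have $R_m\ge K/16$ for at least half of the levels $K,\dots,M$.
\end{proof}

\begin{oss}
Let $R\ge2C_0$ and $V\ge33R$. In point $1$, take $K=\lfloor32R\rfloor+1$, $s=\lfloor V/K\rfloor$ and $m_i=iK$. Every procedure then has overhead larger than $R$ at $V/(132R)$ levels or more, on some MHA with variation at most $V$. Together with (\ref{eqmain}), this shows that the smallest number of such levels that a procedure can guarantee is $\Theta(V/R)$. The order is the same if one considers only algorithms whose optimal restart time is monotone.
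\end{oss}

\section{Conclusions}

Tuning the restart on the best values found so far, as proposed in \cite{PS}, has a provable advantage over every schedule fixed in advance. Up to a constant factor, the advantage is described by the total variation $V$ of the logarithm of the optimal restart time: in the worst case, the overhead exceeds $R$ at $\Theta(V/R)$ levels of difficulty. When harder targets call for longer executions, one procedure without parameters reduces the logarithmic factor of the universal restart to a constant in geometric mean, and to a power of its logarithm in arithmetic mean.

These results have some limits. They count levels, so they are most informative when the targets are spread over many levels. The level of the global optimum can be an exception, and by Theorem \ref{thmlower} this cannot be excluded without a hypothesis such as that of Theorem \ref{thmopt}. Our constants were chosen to shorten the proofs and are very large; we have made no numerical experiments. It remains open to find a version with practical constants, and to determine the exact order of the arithmetic mean of the overhead in the monotone case.

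\end{document}
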